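\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Underway Docking of Ship Trains:\\ A Critical Speed and a Half-Turn Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When ships without sway actuation dock one behind another, each passes a changed motion to the next. We ask when a train of arbitrarily many such ships can turn. Each ship has nonlinear, damped sway dynamics, slips outward in a turn, and carries two docking points on its centerline, the forward one ahead of its pivot point. Suppose that the midpoint of the docking points lies ahead of the zero-sideslip point, which for the standard hull model is a bound on the speed. Then a predecessor-following feedback takes every train that starts nearly straight and docked through every sufficiently gentle maneuver whose courses span a given angle below $180^\circ$. The required gentleness and the resulting bounds do not depend on the number or order of the ships, which may be of finitely many types. Both thresholds are sharp for every control law that keeps the train docked. A course change above $180^\circ$, made over a long distance $R$, can be followed within a small fixed tolerance by a number of ships of order $R^2$, and no more. If the midpoint lies behind the zero-sideslip point, identical ships, each stable as a single follower, amplify maneuvers that are exponentially small in their number to a fixed yaw rate. The two equality cases are left open. The proofs carry monotone quantities of the curve-shortening flow to the dynamics of one hull.
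\end{abstract}

\section{Introduction}

\citet{partI} found that a ship with surge force and yaw moment as its only inputs has a point, the zero-sideslip point, that moves as a unicycle. \citet{partII} used this point to dock one ship to another under way. They also showed that a follower which holds an offset point on a turning leader must in general give up the leader's heading. In this paper we ask what becomes of this heading difference when a third ship docks to the second, a fourth to the third, and so on.

\paragraph{Ship trains.}
A train is a line of self-propelled ships, each of which keeps its forward docking point on the aft docking point of the ship ahead. The points may be fittings on the hulls or virtual points on the extended centerlines. No force passes between the ships.

Keeping two points together uses both inputs of the follower. Its heading is then decided by its sway dynamics, and this heading moves the point that the next ship must hold. The motion of a docked train is therefore the same under every control law. If it degrades from ship to ship, neither higher gains nor more communication can repair it.

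One might expect that any train can make any turn, provided that the leader turns gently enough. For a fixed number of stable followers this is a matter of continuity. We show that, uniformly in the number of ships, there are two obstacles. One is the speed. The other is the angle of the turn, however large its radius.

\paragraph{What a docked train requires.}
We ask for four properties together:
(T1) neighboring ships share a docking point that is fixed in each hull;
(T2) the ships have sway dynamics and no sway input, and their hulls may differ;
(T3) the leader changes course by a finite angle, and the guarantee holds for the nonlinear model; and
(T4) neither the guarantee nor the class of admissible maneuvers depends on the number of ships.

\paragraph{Docking and formations of ships: not (T4).}
The offset docking theorem of \citet{partII} gives (T1)--(T3) for one follower, whose docking point is its pivot point, under a bound on the leader's turning. A point ahead of the pivot point, the hand position, can be given any acceleration. It has been used for tracking \citep{paliotta} and for formations of a fixed number of vessels \citep{lephan}. Our feedback is this known hand-position law. What has to be understood is the chain of internal dynamics that it leaves.

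\paragraph{String stability: (T4), but not (T3).}
Bounds that are uniform in the length of a platoon are the subject of string stability \citep{swaroop,seiler}, which mainly concerns motion along a line. Lateral amplification in platoons \citep{papadimitriou} and in trucks with several trailers \citep{fancher} has been studied by transfer functions near a straight course. The same method gives the linear form of our speed threshold. It cannot detect a limit on the angle of a turn.

\paragraph{Trailers and look-ahead platoons: not (T2).}
For wheels that do not slip, the steady off-tracking of a trailer is set by the lengths on the two sides of its hitch \citep{bushnell}. Look-ahead followers cut corners for the same reason \citep{bayuwindra}. Chains and cycles of pursuers are known to shorten curves \citep{bruckstein,smith}. These models are kinematic.

\paragraph{Gap.}
We know of no result that gives (T1)--(T4) together, or that says when they are incompatible.

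\paragraph{Contributions.}
The \emph{margin} $D$ of a ship is the distance by which the midpoint of its docking points lies ahead of its zero-sideslip point. For the ships and leaders of Assumptions~\ref{as:ship} and~\ref{as:leader} we prove the following.
\begin{itemize}
\item \emph{Trains of any length can turn by less than a half-turn.} Let the margins be positive, and let the leader's course stay in a sector of a given width $\Theta<\pi$. If the leader's acceleration is small in $L^2$ and $L^\infty$, and the initial mismatch summed over the train is small, then the docking gaps close exponentially. All heading differences, sway speeds, yaw rates and accelerations stay small, uniformly in the number of ships (Theorem~\ref{thm:main}).

\item \emph{Beyond a half-turn, a square law.} With positive margins, a course change $\Theta>\pi$ over a long distance $R$ can be followed within a small fixed tolerance by $cR^2$ ships. No shape or speed schedule of the turn allows more than $CR^2$ ships (Theorem~\ref{thm:half}).

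\item \emph{Above the critical speed, exponential amplification.} For identical ships that are stable as single followers and have a negative margin, maneuvers of size $\gamma^{-N}$, $\gamma>1$, drive the $N$th ship to a fixed yaw rate, for infinitely many $N$ (Theorem~\ref{thm:fast}).
\end{itemize}
We do not decide the cases $D=0$ and $\Theta=\pi$. We also do not treat the approach from a distance or the direction of arrival, which are the subject of \citet{partII}.

\subsection*{Nomenclature}
\begin{tabular}{@{}ll@{}}
$i=1,\dots,N$ & Followers; the index $0$ denotes the leader.\\
$p_i,\ \psi_i$ & Pivot point; heading, continued continuously in $\mathbb R$.\\
$e_i,\ n_i$ & $(\cos\psi_i,\sin\psi_i)$ and $(-\sin\psi_i,\cos\psi_i)$.\\
$u_i,\ v_i,\ r_i$ & Surge speed, sway speed, yaw rate.\\
$p_0,\ u_0,\ \psi_0$ & Position, speed and course of the leader's docking point.\\
$l^+,\ l^-$ & Signed distances of the docking points ahead of the pivot point.\\
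$L,\ h,\ D$ & $l^+-l^-$; \ $(l^++l^-)/2$; \ margin.\\
$d_i,\ \theta_i$ & Docking gap; heading difference $\psi_i-\psi_{i-1}$.\\
$M,\ \Delta,\ \eps$ & Train error; initial mismatch; size of the data.
\end{tabular}

\section{Ship model, docking points and margin}\label{sec:model}

Each follower is described at its pivot point, where the inputs produce no sway acceleration. Omitting the index,
\begin{equation}\label{eq:ship}
\begin{gathered}
\dot p=u\,e+v\,n,\qquad \dot\psi=r,\qquad
\dot u=f_u(u,v,r)+\tau_u,\qquad \dot r=f_r(u,v,r)+\tau_r,\\
\dot v=F(u,v,r)=Y(u)\,v+X(u)\,r+F_2(u,v,r).
\end{gathered}
\end{equation}
The docking points are $p^\pm=p+l^\pm e$. Their velocities and accelerations are
\begin{equation}\label{eq:points}
\dot p^\pm=u\,e+(v+l^\pm r)\,n,\qquad
\ddot p^\pm=\bigl(\dot u-r(v+l^\pm r)\bigr)e+\bigl(F+l^\pm\dot r+ur\bigr)n .
\end{equation}
Fix speeds $0<u_m\le u_M$.

\begin{assumption}\label{as:ship}
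The ships are taken, in any number and order, from a finite list of types. For each type, $f_u,f_r$ are continuous, $X,Y,F_2$ are continuously differentiable, and on bounded sets $F_2=O(v^2+r^2)$ and $\nabla F_2=O(|v|+|r|)$. Moreover, $X<0$ and $Y<0$ on $[u_m,u_M]$, and $l^+>\max\{0,l^-\}$.
\end{assumption}

The signs say that sway is damped and that the ship slips outward in a turn. Speed-dependent damping and a cross-flow drag proportional to $|v|v$ are allowed.

\begin{assumption}\label{as:leader}
The leader's docking point $p_0(t)$, $t\ge0$, is twice continuously differentiable, with $\dot p_0=u_0\,e_0$ and $u_m\le u_0(t)\le u_M$.
\end{assumption}

No model of the leader's hull is needed. We write $p_0^-=p_0$.

\begin{definition}[Margin]
The margin of a ship at the speed $u$ is
\begin{equation}\label{eq:D}
D(u)=\frac{l^++l^-}{2}-\frac{X(u)}{Y(u)} .
\end{equation}
\end{definition}

The model of \citet{partII} has $Y=Y_0<0$, $X=X_0+X_1u$ with $X_1<0$, and $F_2=0$. There $X/Y$ is the distance of the zero-sideslip point ahead of the pivot point, and
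\begin{equation}\label{eq:ustar}
D(u)=\frac{X_1}{Y_0}\,(u^\ast-u),\qquad u^\ast=\frac{Y_0h-X_0}{X_1}.
\end{equation}
The margin is positive exactly below the \emph{critical speed} $u^\ast$.

The meaning of the margin is seen in a steady turn of this model. There $v=-Xr/Y$, and \eqref{eq:points} gives $|\dot p^+|^2-|\dot p^-|^2=2LD\,r^2$. The squared radii of the two docking points thus differ by $2LD$. In a wide turn, a ship moves the path toward its center of curvature by about $LD$ times the curvature. This is one step of the curve-shortening flow, with the ship's index as time. Under that flow graphs evolve forever \citep{ecker}, whereas loops contract to cusps \citep{angenent}. A path whose directions span less than $\pi$ is a graph, and a negative margin runs the flow backward. This picture suggests both thresholds, but the proofs do not rely on it.

\section{Turns of less than a half-turn (Theorem \ref{thm:main})}\label{sec:main}

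Let $d_i=p_i^+-p_{i-1}^-$ and let $k>0$. Ship $i$ applies
\begin{subequations}\label{eq:law}
\begin{align}
\tau_{u,i}&=-f_u+r_i(v_i+l^+r_i)+e_i\cdot\bigl(\ddot p_{i-1}^--2k\dot d_i-k^2d_i\bigr),\\
\tau_{r,i}&=-f_r+\frac{1}{l^+}\Bigl[-F-u_ir_i+n_i\cdot\bigl(\ddot p_{i-1}^--2k\dot d_i-k^2d_i\bigr)\Bigr],
\end{align}
\end{subequations}
with the functions and lengths of its own type. From the rest of the train it needs only the relative position, the velocity and the acceleration of the point to which it docks. By \eqref{eq:points},
\begin{equation}\label{eq:gap}
\ddot d_i+2k\dot d_i+k^2d_i=0 .
\end{equation}
Conversely, any inputs that keep $d_i\equiv0$ coincide with \eqref{eq:law}.

Define the train error, the initial mismatch and the size of the data by
\begin{align}
M(t)&=\max_{1\le i\le N}\bigl(|\theta_i|+|u_i-u_0|+|v_i|+|r_i|+|\dot u_i|+|\dot r_i|\bigr),\label{eq:M}\\
\Delta&=\sum_{i=1}^N\bigl(|d_i|+|\theta_i|+|u_i-u_{i-1}|+|v_i|+|r_i|\bigr)\Big|_{t=0},\\
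\eps&=\|\ddot p_0\|_{L^\infty(0,\infty)}+\|\ddot p_0\|_{L^2(0,\infty)}+\sqrt\Delta .
\end{align}
A train with $\Delta=0$ starts straight and docked.

\begin{theorem}[Turning of trains of any length]\label{thm:main}
Let Assumptions \ref{as:ship} and \ref{as:leader} hold, let $D>0$ on $[u_m,u_M]$ for every type, and let $0<\Theta<\pi$. There are $\eps_0,C>0$, depending only on the list of types, $u_m$, $u_M$, $k$ and $\Theta$, with the following property. For every $N$ and every order of the ships, if
\begin{equation}\label{eq:sector}
\sup_{t\ge0}\psi_0(t)-\inf_{t\ge0}\psi_0(t)\le\Theta,\qquad \eps\le\eps_0,
\end{equation}
then the solution of \eqref{eq:ship}, \eqref{eq:law} exists and is unique for all $t\ge0$, and
\begin{equation}\label{eq:claim}
M(t)\le C\eps,\qquad \sum_{i=1}^N\bigl(v_i^2+r_i^2\bigr)\le C\eps^2,\qquad
\sum_{i=1}^N|d_i|\le C\eps^2\exp(-kt/2).
\end{equation}
Moreover, $\theta_i$, $u_i-u_0$, $v_i$ and $r_i$ tend to zero as $t\to\infty$.
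\end{theorem}

The proof is in Appendix~\ref{app:main}. The angle of the turn need not be small. Let $f$ be a fixed continuously differentiable function that rises from $0$ to $1$ on $[0,1]$ and is constant afterwards. At a constant speed $U\in[u_m,u_M]$, with $\Delta=0$, the turn
\begin{equation}\label{eq:turn}
\psi_0(t)=\Theta f(Ut/R)\qquad\text{has}\qquad \eps=O(R^{-1/2})\quad\text{as }R\to\infty .
\end{equation}
Thus one turn through $179^\circ$, of one sufficient length $R$, serves all trains. By \eqref{eq:claim}, the surge forces and yaw moments are bounded uniformly in $N$ as well.

\section{Turns of more than a half-turn (Theorem \ref{thm:half})}\label{sec:half}

\begin{theorem}[Square law for the length of a train]\label{thm:half}
Let Assumptions \ref{as:ship} and \ref{as:leader} hold, and let $D>0$ on $[u_m,u_M]$ for every type. The constants below do not depend on $N$, on the order of the ships, or on the leader's motion.
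\begin{enumerate}
\item[(a)] There are $\eps_1,C>0$ such that the conclusions of Theorem~\ref{thm:main} hold, with no restriction on the leader's course, whenever $\eps\le\eps_1N^{-1/4}$.
\item[(b)] For every $\Theta>\pi$ there are $\delta_0,C>0$ with the following property. Let $\Delta=0$, and let $\psi_0(t)=\psi_0(0)+\Theta$ from the time at which the leader has sailed a distance $R$. If the train stays docked and $M(t)\le\delta_0$ for all $t\ge0$, then
\begin{equation}\label{eq:square}
N\le C R^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:half}. Fix $\Theta>\pi$ and a tolerance in $(0,\delta_0]$. By part (a) and \eqref{eq:turn}, for large $R$ every train of at most $cR^2$ ships follows the turn within this tolerance. The order $R^2$ in \eqref{eq:square} is therefore exact. Since $\delta_0$ does not depend on $R$, widening the turn moves the failure to a later ship but does not prevent it.

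\section{Trains above the critical speed (Theorem \ref{thm:fast})}\label{sec:fast}

Linearize a docked ship about the straight course at the speed $U$, and write $X,Y,D$ for the values at $U$. The lateral velocity of the point at the distance $l$ ahead of the pivot point is $U\psi+v+lr$, and $(s-Y)v=Xr$. The transfer function from the forward to the aft docking point is therefore
\begin{equation}\label{eq:G}
G(s)=\frac{P_{l^-}(s)}{P_{l^+}(s)},\qquad P_l(s)=l s^2+(U+X-Yl)s-YU .
\end{equation}
A single follower is exponentially stable when $P_{l^+}$ is Hurwitz, that is, when $U+X-Yl^+>0$. Expanding the squares gives
\begin{equation}\label{eq:gain}
|P_{l^+}(\mathrm i\omega)|^2-|P_{l^-}(\mathrm i\omega)|^2=2L\,\omega^2\bigl(h\,\omega^2+Y^2D\bigr).
\end{equation}
For $D<0$, low frequencies are amplified. In the nonlinear train the amplification continues up to a size that does not depend on the maneuver.

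\begin{theorem}[Nonlinear amplification with a negative margin]\label{thm:fast}
Let all followers be of one type that satisfies Assumption~\ref{as:ship}, and let $U\in[u_m,u_M]$ satisfy $D(U)<0$ and $U+X(U)-Y(U)\,l^+>0$. There are $\delta_0>0$ and $\gamma>1$ with the following property. Let $f$ be continuously differentiable and eventually constant, with $f(0)=0$ and $\sup|f|=1$. For infinitely many $N$ there is $0<\epsilon_N\le\gamma^{-N}$ such that the docked train with $\Delta=0$, behind the leader with $u_0=U$ and $\psi_0=\epsilon_Nf$, satisfies
\begin{equation}
\sup_{t\ge0}|r_N(t)|\ge\delta_0 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fast}. For these ships the conclusion of Theorem~\ref{thm:main} fails in every sector, however narrow.

\begin{remark}[Where to put the separation]
\rm If $h\le0$, the margin is negative at every speed in $[u_m,u_M]$. Creating a separation by moving the docking point astern of the ship ahead lowers $h$. Creating it by moving the docking point ahead of the follower raises $h$, and can make the margin positive on the whole speed range. The astern docking of \citet{partII} has $l^+=0$ and $l^-<0$. This limiting case is outside Theorem~\ref{thm:fast}, but its linear gain \eqref{eq:G} is unbounded at high frequencies.
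\end{remark}

\section{Conclusions}

With one follower, the heading difference forced by the sway dynamics is a small error. In a train these differences accumulate, and two thresholds decide the outcome of gentle maneuvers: the sign of the margin, and a course change of $180^\circ$. Both are consequences of staying docked. They do not apply to ships that separate and retrace a stored path. The analysis draws on three lines of work.

\paragraph{The zero-sideslip point.}
\citet{partI} introduced this point as the output to be steered. Here the outputs are the docking points, and the position of the zero-sideslip point relative to them gives the critical speed.

\paragraph{Curve shortening.}
The two quantities in our proofs, a weighted bending energy and a direction-dependent length, are natural for the curve-shortening flow. We show that their dissipation survives the sway dynamics, with no restriction on frequency and with the angle $\pi$ intact. The length inequality takes the place of the maximum principle, which a ship's response need not obey.

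\paragraph{Dissipativity.}
The inequalities are added along the train as in \citet{willems}. Their supply rates depend only on the path of a docking point, and not on the hull. This is why ships of different types can be joined in any order.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We write one ship in variables per unit distance (Section~\ref{app:A1}), prove two dissipation inequalities for it (Sections~\ref{app:A2} and~\ref{app:A3}), bound the coupling along the train (Section~\ref{app:A4}), and add the inequalities (Section~\ref{app:A5}).

A number $\delta>0$ is reduced finitely many times. The positive constants $c,C$, and those in $O(\cdot)$, depend on the data listed in the theorem. They do not depend on $\delta$, $\eps$, $N$ or $t$. Rotate the axes so that $|\psi_0|\le\Theta/2$, and choose $\lambda>1$, $\varphi_1$, $\varphi_2$ with
\begin{equation}\label{eq:phi}
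\Theta/2<\varphi_1<\varphi_2<\pi/(2\lambda).
\end{equation}
This is the only use of $\Theta<\pi$.

\subsection{Variables per unit distance}\label{app:A1}

Consider one ship. A prime denotes $u^{-1}\dd/\dd t$. Let
\begin{equation}
\begin{gathered}
\kappa=\frac ru=\psi',\qquad b=\frac vu,\qquad \alpha=\frac{u'}u,\qquad \eta=\frac{F}{Yu},\qquad x=\frac XY,\qquad T=-\frac uY,\\
z=(\kappa,b),\qquad q=\bigl(\kappa'^2+\eta^2+\kappa^4\bigr)^{1/2},\qquad a=|\alpha|\,|z| .
\end{gathered}
\end{equation}
Suppose that $|z|\le\delta$ and that $u$ is within $\delta$ of $[u_m,u_M]$. Then $u,x,T,D$ lie between positive constants. No bound on $\kappa'$ or $\alpha$ is assumed.

By \eqref{eq:ship}, $\eta=b+x\kappa+F_2/(Yu)$. The last term is $O(|z|^2)$, and its gradient in $(u,\kappa,b)$ is $O(|z|)$. Hence
\begin{equation}\label{eq:eta}
\eta=b+x\kappa+O(|z|^2),\qquad b'=-\frac\eta T-\alpha b,\qquad \eta'=b'+x\kappa'+O(\delta q+a).
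\end{equation}
In particular, $|z|$ is comparable to $|\kappa|+|\eta|$, and
\begin{equation}\label{eq:size}
|z|^2\le Cq,\qquad |b'|+|\eta'|\le C(q+a).
\end{equation}
For $\xi=b+h\kappa$, \eqref{eq:eta} gives
\begin{equation}\label{eq:xi}
\xi=D\kappa+\eta+O(|z|^2),\quad\ \xi'=D\kappa'+\eta'+O(\delta q+a),\quad\ x\kappa'=\eta'+\frac\eta T+O(\delta q+a).
\end{equation}
By \eqref{eq:points}, the speeds and courses of the docking points are
\begin{equation}\label{eq:Uchi}
U^\pm=u\sqrt{1+\xi_\pm^2},\qquad \chi^\pm=\psi+\arctan\xi_\pm,\qquad \xi_\pm=\xi\pm\tfrac12L\kappa .
\end{equation}
For the weights $w$, $g$, $\varrho$ below, subscripts $1$ and $2$ denote derivatives with respect to the angle, and an omitted argument is $\psi$.

\subsection{Bending energy}\label{app:A2}

For a positive weight $w$, let
\begin{equation}\label{eq:sW}
s^\pm=w(\chi^\pm)\,\frac{(\dot\chi^\pm)^2}{U^\pm},\qquad
W=L\Bigl(w\kappa^2+\frac{w\,\eta^2}{xT}+2w_1\kappa^2\eta\Bigr).
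\end{equation}
The time integral of $s^\pm$ is the weighted integral of the squared curvature along the path of $p^\pm$.

\begin{lemma}\label{lem:bend}
Let $\delta$ be small. If $w(\psi)=\sec\lambda\psi$ and $|\psi|\le\varphi_2$, then
\begin{equation}\label{eq:bend}
s^+-s^-\ge\dot W+c\,q^2-Ca^2 .
\end{equation}
If $w=1$, then for every $\psi$,
\begin{equation}\label{eq:bend1}
s^+-s^-\ge\dot W+c\,q^2-C\kappa^4-Ca^2 .
\end{equation}
In both cases $c|z|^2\le W\le C|z|^2$.
\end{lemma}

\begin{proof}
The bounds on $W$ hold because its last term is cubic in $z$. Write $\simeq$ for equality up to $O(\delta q^2+aq+a^2)$. By \eqref{eq:Uchi},
\[
\frac{s^\pm}u=\Bigl(w+w_1\xi_\pm+\tfrac12(w_2-w)\xi_\pm^2+O(|z|^3)\Bigr)\Bigl(\kappa+\frac{\xi_\pm'}{1+\xi_\pm^2}\Bigr)^2 .
\]
By \eqref{eq:size}, terms of the sizes $|z|^5$, $|z|^3|\xi_\pm'|$ and $|z|\,\xi_\pm'^2$ are $\simeq0$. Thus
\[
\frac{s^\pm}u\simeq w\kappa^2+\bigl(2w\kappa\xi_\pm'+w_1\kappa^2\xi_\pm\bigr)
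+w\,\xi_\pm'^2+2w_1\kappa\,\xi_\pm\xi_\pm'+\tfrac12(w_2-w)\kappa^2\xi_\pm^2 .
\]
Subtract the two expressions. Since $\xi_+-\xi_-=L\kappa$ and $\psi'=\kappa$, the terms in the first parenthesis give exactly $L(w\kappa^2)'$. Using \eqref{eq:xi} in the second step,
\begin{align}
\frac{s^+-s^-}{uL}&\simeq(w\kappa^2)'+2w\kappa'\xi'+2w_1\kappa(\kappa\xi)'+(w_2-w)\kappa^3\xi\notag\\
&\simeq(w\kappa^2)'+D\,\Omega+2w\kappa'\eta'+2w_1\kappa^2\eta',\label{eq:diff}
\end{align}
where $\Omega=2w\kappa'^2+4w_1\kappa^2\kappa'+(w_2-w)\kappa^4$. The last two terms satisfy
\[
2w\kappa'\eta'\simeq\frac{2w}x\,\eta'^2+\Bigl(\frac{w\,\eta^2}{xT}\Bigr)',\qquad
2w_1\kappa^2\eta'\simeq(2w_1\kappa^2\eta)' .
\]
The first relation uses the last formula of \eqref{eq:xi} and $(|\kappa|+|\alpha|)\eta^2\simeq0$. The second uses $\kappa^3\eta\simeq0$ and $\kappa\kappa'\eta\simeq0$. Therefore
\begin{equation}\label{eq:rem}
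\frac{s^+-s^--\dot W}{uL}\simeq D\,\Omega+\frac{2w}x\,\eta'^2 .
\end{equation}
For $w=\sec\lambda\psi$ we have $w_1=\lambda w\tan\lambda\psi$ and $w_2=\lambda^2w(1+2\tan^2\lambda\psi)$, so
\begin{equation}\label{eq:Omega}
\Omega=2w\bigl(\kappa'+\lambda\kappa^2\tan\lambda\psi\bigr)^2+(\lambda^2-1)\,w\,\kappa^4\ \ge\ c\,(\kappa'^2+\kappa^4).
\end{equation}
For $w=1$ we have $\Omega=2\kappa'^2-\kappa^4$. Finally, the last formula of \eqref{eq:xi} gives, for small $\delta$,
$q^2\le C(\kappa'^2+\kappa^4+\eta'^2+a^2)$.
Insert these bounds in \eqref{eq:rem}. Reducing $\delta$ absorbs the error $\delta q^2$, and Young's inequality absorbs $aq$.
\end{proof}

\subsection{Direction-dependent length}\label{app:A3}

Let $g\ge0$ be bounded together with four derivatives on the range of angles considered. Let $\varrho=g+g_2$ and $j^\pm=g(\chi^\pm)\,U^\pm$. Then $j^\pm=uH(\xi_\pm)$, where $H(y)=g(\psi+\arctan y)\sqrt{1+y^2}$ satisfies
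\[
\partial_yH(0)=g_1,\qquad \partial_y^2H(y)=\frac{\varrho(\psi+\arctan y)}{(1+y^2)^{3/2}},\qquad \partial_y^3H(0)=\varrho_1 .
\]
Taylor's formula gives
\begin{equation}\label{eq:length}
\frac{j^+-j^-}{uL}=\bigl(g(\psi)\bigr)'+\varrho\,\kappa\xi+O\bigl(|\varrho_1||z|^3+|z|^4\bigr).
\end{equation}

\begin{lemma}\label{lem:sector}
For $g(\psi)=\max\{|\psi|-\varphi_1,0\}^6$, $|\psi|\le\varphi_2$ and small $\delta$,
\begin{equation}\label{eq:sect}
j^+-j^-\ge L\frac{\dd}{\dd t}g(\psi)-Cq^2 .
\end{equation}
\end{lemma}

\begin{proof}
For this weight, $\varrho\ge0$ and $\varrho_1^2\le C\varrho$. By \eqref{eq:xi} and $D\ge c$, we have $\kappa\xi\ge c|z|^2-C\eta^2$. By Young's inequality the remainder in \eqref{eq:length} is at most $c\varrho|z|^2+C|z|^4$, with the same $c$. It remains to use $\eta^2+|z|^4\le Cq^2$.
\end{proof}

\subsection{Coupling along the train}\label{app:A4}

Let $\zeta_i=|\dot d_i|+|\ddot d_i|$, and
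\[
E=\sum_{i=1}^N|z_i|^2,\qquad Q=\sum_{i=1}^Nq_i^2,\qquad \zeta=\sum_{i=1}^N\zeta_i,\qquad \Pi=|\ddot p_0|^2+\zeta .
\]
For the leader set $U_0^-=u_0$, $\chi_0^-=\psi_0$ and $z_0=0$, and define $s_0^-$, $j_0^-$ from them. Let $\eps\le\delta$. By \eqref{eq:points}, $\sum_i|\dot d_i(0)|\le C\Delta$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:zeta}
\zeta+\sum_i|d_i|\le C\eps^2\exp(-kt/2),\qquad \int_0^t\Pi\le C\eps^2,\qquad E(0)\le C\eps^4 .
\end{equation}
Suppose that at some instant
\begin{equation}\label{eq:boot}
E\le\delta^2,\qquad |u_i-u_0|\le\delta,\qquad |\theta_i|\le1\qquad(1\le i\le N).
\end{equation}
We derive three estimates at that instant.

\emph{Speeds and headings.} The velocities of $p_i^+$ and $p_{i-1}^-$ differ by $\dot d_i$, and their courses differ by less than $\pi$. Thus $|U_i^+-U_{i-1}^-|+|\chi_i^+-\chi_{i-1}^-|\le C\zeta_i$. Also $U_i^\pm=u_i+O(|z_i|^2)$ and $\chi_i^\pm=\psi_i+O(|z_i|)$. Therefore
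\begin{equation}\label{eq:speed}
|u_i-u_0|\le C(E+\zeta),\qquad |\theta_i|\le C\bigl(|z_i|+|z_{i-1}|+\zeta_i\bigr).
\end{equation}

\emph{Accelerations.} Let $A_i=|e_i\cdot\ddot p_i^-|$ and $B_i=|n_i\cdot\ddot p_i^-|$. By \eqref{eq:points},
\[
e\cdot\ddot p^-=e\cdot\ddot p^++Lr^2,\qquad
n\cdot\ddot p^-=\frac{l^-}{l^+}\,n\cdot\ddot p^++\frac L{l^+}(F+ur).
\]
Since $L>0$ and $h>x>0$, the largest ratio $|l^-|/l^+$ among the types is a number $\vartheta<1$. With $\ddot p_i^+=\ddot p_{i-1}^-+\ddot d_i$,
\[
A_i\le A_{i-1}+|\theta_i|B_{i-1}+C|z_i|^2+\zeta_i,\qquad
B_i\le\vartheta B_{i-1}+|\theta_i|A_{i-1}+C|z_i|+\zeta_i .
\]
Let $\bar A=\max_{0\le i\le N}A_i$, and let $\|\cdot\|_2$ be the Euclidean norm over the index. Summing the first inequality and taking norms in the second,
\[
\bar A\le|\ddot p_0|+\|\theta\|_2\|B\|_2+CE+\zeta,\qquad
(1-\vartheta)\|B\|_2\le|\ddot p_0|+\|\theta\|_2\bar A+C\sqrt E+\zeta .
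\]
By \eqref{eq:speed}, $\|\theta\|_2\le C\delta$. For small $\delta$ we can solve these two inequalities, and \eqref{eq:points} yields
\begin{equation}\label{eq:acc}
|\ddot p_i^\pm|+|\dot u_i|+|\dot r_i|\le C\bigl(|\ddot p_0|+\sqrt E+\zeta\bigr).
\end{equation}
In particular, all accelerations are bounded. The quantities $s$, $j$, $\dot U$ and $\dot\chi/U$ are locally Lipschitz functions of the course, speed and acceleration of a point. Hence
\begin{equation}\label{eq:jump}
\text{each of $s$, $j$, $\dot U$, $\dot\chi/U$ differs by at most $C\zeta_i$ between $p_i^+$ and $p_{i-1}^-$.}
\end{equation}
For $s$ with the secant weight, and for $j$, we use this only when all $|\psi_i|\le\varphi_2$.

\emph{The terms $a_i$.} Lemma~\ref{lem:bend} gives no dissipation of the surge acceleration, so a finer bound than \eqref{eq:acc} is needed. Differentiating \eqref{eq:Uchi} and using \eqref{eq:size},
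\[
\dot U^\pm=u^2\alpha+O\bigl(|\alpha||z|^2+|z|\,q\bigr).
\]
Add the changes of $\dot U$ from the leader to ship $i$. With $\bar\alpha=\max_i|\alpha_i|$, \eqref{eq:jump} and the Cauchy--Schwarz inequality give
$\bar\alpha\le C(|\ddot p_0|+\bar\alpha E+\sqrt{EQ}+\zeta)$.
For small $\delta$ the term $\bar\alpha E$ is absorbed. Thus
\begin{equation}\label{eq:a}
\sum_ia_i^2\le\bar\alpha^2E\le C\delta^2(Q+\Pi).
\end{equation}

\subsection{Summation}\label{app:A5}

The feedback cancels $f_u$ and $f_r$, and each ship depends only on those ahead. The closed loop is therefore an ordinary differential equation that is continuous in time and locally Lipschitz in the state. For small $\eps$, \eqref{eq:boot} holds strictly at $t=0$, and $|\psi_i(0)|\le\Theta/2+\Delta\le\varphi_1$. Consider the maximal interval on which the solution exists, \eqref{eq:boot} holds, and all $|\psi_i|\le\varphi_2$.

Add \eqref{eq:bend} over the ships. By \eqref{eq:jump} the left sides telescope to at most $s_0^-+C\zeta\le C\Pi$. By \eqref{eq:a}, for small $\delta$,
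\[
\frac{\dd}{\dd t}\sum_iW_i+cQ\le C\,\Pi .
\]
Integrating and using \eqref{eq:zeta},
\begin{equation}\label{eq:E}
E(t)+\int_0^tQ\le C\eps^2 .
\end{equation}
Next add \eqref{eq:sect}. Since $j_0^-=0$, $j_N^-\ge0$ and $g(\psi_i(0))=0$,
\[
\sum_ig(\psi_i(t))\le C\int_0^t(Q+\zeta)\le C\eps^2,\qquad\text{so}\qquad |\psi_i(t)|\le\varphi_1+C\eps^{1/3}.
\]

Now fix $\delta$, and then take $\eps_0$ small. By these bounds and \eqref{eq:speed}, all the inequalities that define the interval hold with a strict margin, and the state cannot escape in finite time. The interval is thus $[0,\infty)$. The estimates \eqref{eq:claim} follow from \eqref{eq:zeta}, \eqref{eq:speed}, \eqref{eq:acc} and \eqref{eq:E}.

Finally, $|z_i|^4\le Cq_i^2$ is integrable, and $z_i$ has a bounded derivative. Hence $z_i\to0$, and \eqref{eq:speed} gives $\theta_i\to0$ and $u_i-u_0\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

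\subsection{Part (a)}

We take $w=1$, so that no bound on the headings is needed. The term $\kappa^4$ in \eqref{eq:bend1} is compensated by giving less weight to later ships. Suppose that \eqref{eq:boot} holds, and let $m_i=2-i/N\in[1,2]$. Summation by parts and \eqref{eq:jump} give
\[
\sum_im_i(s_i^+-s_i^-)\le C\,\Pi-\frac1N\sum_{i=1}^Ns_i^- .
\]
By \eqref{eq:size} and \eqref{eq:Uchi}, the curvatures of the paths of the docking points are
\begin{equation}\label{eq:curv}
\dot\chi^\pm/U^\pm=\kappa+O(q+a).
\end{equation}
Hence $|z_i|^2\le C(s_i^-+q_i^2+a_i^2)$. Combining this with \eqref{eq:bend1} and \eqref{eq:a},
\begin{equation}\label{eq:weighted}
\frac{\dd}{\dd t}\sum_im_iW_i+c\Bigl(Q+\frac EN\Bigr)\le C\,\Pi+C\sum_{i=1}^N\kappa_i^4 .
\end{equation}

Let $\kappa_0=\dot\psi_0/u_0$, so that $\kappa_0^2\le C\Pi$. By \eqref{eq:curv}, \eqref{eq:jump} and \eqref{eq:a}, $\sum_i(\kappa_i-\kappa_{i-1})^2\le C(Q+\Pi)$. Summing the differences $\kappa_i^2-\kappa_{i-1}^2$ and applying the Cauchy--Schwarz inequality,
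\[
\max_i\kappa_i^2\le C(Q+\Pi)+C\sqrt{E(Q+\Pi)} .
\]
Therefore $\sum_{i\ge1}\kappa_i^4\le C\delta^2(Q+\Pi)+CE^{3/2}\sqrt{Q+\Pi}$. For small $\delta$, Young's inequality turns \eqref{eq:weighted} into
\[
\frac{\dd}{\dd t}\sum_im_iW_i+cQ\le C\,\Pi+\Bigl(C_\ast E^2-\frac{c_\ast}N\Bigr)E,
\]
with constants $c_\ast,C_\ast>0$.

As long as \eqref{eq:boot} and $C_\ast E^2\le c_\ast/N$ hold, integration gives \eqref{eq:E}. Then $E^2\le C\eps^4\le C\eps_1^4/N$. For small $\eps_1$ both conditions hold at $t=0$ and keep a strict margin. The rest is as in Section~\ref{app:A5}. \hfill$\square$

\subsection{Part (b)}

We construct a direction-dependent length that assigns no cost to the initial and final courses, and of which every ship consumes a definite amount. Let $\psi_0(0)=0$.

\emph{The weight.} Let $\mu=\pi/\Theta<1$. For $\sigma>0$ put
\[
y=\sin\mu\psi,\qquad S=\sqrt{\sigma^2+y^2},\qquad g=S-\sigma .
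\]
The function $g$ is smooth and $\Theta$-periodic, $0\le g\le1$, and its zeros are the multiples of $\Theta$. Moreover,
\[
\varrho=g+g_2=S-\sigma-\frac{\mu^2y^2}S+\frac{\mu^2\sigma^2(1-y^2)}{S^3}
\ \ge\ (1-\mu^2)S-\sigma+\frac{\mu^2\sigma^2(1-y^2)}{S^3}.
\]
Where $S\ge2\sigma/(1-\mu^2)$, this is at least $\sigma$. Elsewhere, for small $\sigma$, we have $y^2\le1/2$, and the last term is at least $\mu^2(1-\mu^2)^3/(16\sigma)\ge2\sigma$. Fix such a $\sigma$. Then $\varrho\ge\sigma$ everywhere. This is the step that needs $\Theta>\pi$.

\emph{Dissipation.} The hypothesis $M\le\delta_0$ gives $|z|+|\alpha|\le C\delta_0$ for every ship, so Section~\ref{app:A1} applies. Let
\[
Z=L\Bigl(g(\psi)+\frac{\varrho\,T\,b^2}{2x}\Bigr)\ge0 .
\]
By \eqref{eq:eta}, $Z'/L=(g(\psi))'-\varrho\,b\eta/x+O(\delta_0|z|^2)$. Subtract this from \eqref{eq:length}, and use \eqref{eq:eta} and \eqref{eq:xi}:
\[
\frac{j^+-j^--\dot Z}{uL}=\varrho\Bigl(\kappa\xi+\frac{b\eta}x\Bigr)+O(\delta_0|z|^2)
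=\varrho\Bigl(D\kappa^2+\frac{\eta^2}x\Bigr)+O(\delta_0|z|^2)\ \ge\ c|z|^2
\]
for small $\delta_0$.

The train is docked, so $j_i^+=j_{i-1}^-$. Also $Z_i(0)=0$. The leader's flux $j_0^-=g(\psi_0)u_0$ vanishes after the distance $R$, so its integral is at most $R$. Adding over the first $i$ ships and integrating,
\begin{equation}\label{eq:budget}
\int_0^\infty j_i^-\,\dd t+c\sum_{m=1}^i\int_0^\infty|z_m|^2\,\dd t\le R\qquad(1\le i\le N).
\end{equation}

\emph{Every ship completes the turn.} Since $g\ge0$ has a bounded second derivative, $\sqrt g$ is Lipschitz. Thus $g(\psi_i)\le2g(\chi_i^-)+C|z_i|^2$, and \eqref{eq:budget} gives $\int_0^\infty g(\psi_i)\,\dd t\le CR$. Since $r_i$ is bounded, $g(\psi_i)\to0$, and so $\psi_i$ converges to a multiple of $\Theta$. As $|\theta_i|\le\delta_0<\Theta$, induction on $i$ shows that the limit is $\Theta$. Consequently,
\[
\Bigl(\int_0^\Theta\sqrt{g}\,\dd\psi\Bigr)^2
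\le\Bigl(\int_0^\infty\sqrt{g(\psi_i)}\,|r_i|\,\dd t\Bigr)^2
\le CR\int_0^\infty|z_i|^2\,\dd t .
\]
Each ship therefore contributes at least $c/R$ to the sum in \eqref{eq:budget}. Taking $i=N$ gives $cN/R\le R$. \hfill$\square$

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

We follow the classical passage from linear to nonlinear instability of a map \citep{henry}. Here the map acts on whole velocity histories. Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$, and let $y_i=\dot p_i^-/U-(1,0)$.

\emph{One ship.} A docked ship whose forward point has the velocity $V$ obeys
\[
u=V\cdot e,\qquad r=\frac{V\cdot n-v}{l^+},\qquad \dot\psi=r,\qquad \dot v=F(u,v,r),\qquad \dot p^-=V-Lr\,n .
\]
Its linearization at $V=(U,0)$, $\psi=v=0$ is exponentially stable, and the nonlinear remainder is quadratic. With zero initial state and small $\|y_{i-1}\|$, variation of constants gives global existence and
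\begin{equation}\label{eq:map}
\|y_i-\Lambda y_{i-1}\|\le C\|y_{i-1}\|^2,\qquad \Lambda=\operatorname{diag}(1,G).
\end{equation}

\emph{Linear growth.} By \eqref{eq:gain}, $\Gamma=\sup_\omega|G(\mathrm i\omega)|>1$. On the imaginary axis, $G^i-G(\infty)^i$ and its derivative have $L^2$ norms at most $Ci\,\Gamma^i$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the corresponding impulse response has $L^1$ norm at most $Ci\,\Gamma^i$. Thus
\begin{equation}\label{eq:power}
\|\Lambda^iy\|\le C(i+1)\,\Gamma^i\,\|y\| .
\end{equation}

Fix $\gamma$ with $\sqrt\Gamma<\gamma<\Gamma$, and let $\beta_i=\|G^if\|$. The Laplace transform $\hat f$ is analytic and not identically zero in $\operatorname{Re}s>0$. There is therefore a point $s$ in this half-plane with $\hat f(s)\ne0$ and $|G(s)|>\gamma$. Since $|G(s)|^i|\hat f(s)|\le\beta_i/\operatorname{Re}s$, the sequence $\beta_i\gamma^{-i}$ tends to infinity. Hence, for infinitely many $N$,
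\begin{equation}\label{eq:record}
\beta_i\le\gamma^{i-N}\beta_N\qquad(0\le i\le N).
\end{equation}

\emph{Nonlinear growth.} For such an $N$ take $\epsilon_N=\sigma/\beta_N$, with $\sigma\in(0,1]$ to be fixed. Since $\beta_0=1$, we have $\epsilon_N\le\gamma^{-N}$. We claim that, for a constant $K$ independent of $\sigma$, $N$ and $f$, and for small $\sigma$,
\begin{equation}\label{eq:shadow}
\bigl\|y_i-(0,\epsilon_NG^if)\bigr\|\le K\sigma^2\gamma^{2(i-N)}\qquad(0\le i\le N).
\end{equation}
For $i=0$ the left side is at most $\epsilon_N^2\le\sigma^2\gamma^{-2N}$. Suppose that \eqref{eq:shadow} holds below $i$ and that $K\sigma\le1$. By \eqref{eq:record}, $\|y_m\|\le2\sigma\gamma^{m-N}$ for $m<i$. Iterating \eqref{eq:map} and using \eqref{eq:power}, the left side of \eqref{eq:shadow} is at most
\[
C\sigma^2\sum_{m=0}^i(i-m+1)\,\Gamma^{i-m}\gamma^{2(m-N)}
\le C\sigma^2\gamma^{2(i-N)}\sum_{m\ge0}(m+1)\bigl(\Gamma/\gamma^2\bigr)^m .
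\]
The series converges, and $C$ does not depend on $K$. This determines $K$ and proves the claim.

Finally, $|y_N-y_{N-1}|=L|r_N|/U$. By \eqref{eq:record} and \eqref{eq:shadow},
\[
\frac LU\,\|r_N\|\ge\|y_N\|-\|y_{N-1}\|\ge\sigma\bigl(1-\gamma^{-1}\bigr)-2K\sigma^2 .
\]
For a fixed small $\sigma$ the right side is positive and does not depend on $N$ or $f$. \hfill$\square$

\end{document}
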